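# The Sharp Sample Complexity of Quantum Learning under Zipf's Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much quantum data is needed to learn an arbitrary Boolean function on $N=2^n$ points drawn from Zipf's distribution? Angrisani, Coyle and Kashefi proved a lower bound of $\Omega(N/n)$ samples for error $O(1/n)$, leaving a gap of order $n^3$ to their classical upper bound. We determine the sample complexity together with its leading constant. At fixed confidence, exact learning takes $(\frac12+o(1))N\ln^2N$ quantum samples, error $\Theta(1/n)$ takes $\Theta(nN)$, and a fixed error $\epsilon\in(0,1/2)$ takes an explicit multiple of $N^{1-2\epsilon}\ln N$. The saving over classical data ranges from a factor $2$ to a factor $\kappa\approx6.37$. We also locate the confidence level at which these formulas stop holding, and find the leading constants beyond it. The proofs rest on matching upper and lower bounds on the learning curve that hold for every distribution.

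## Introduction

Real data sets often have long tails: rare items jointly carry much of the probability. A simple model of learning from such data asks for a *probably approximately correct* (PAC) hypothesis [2] when the target function is arbitrary and the inputs follow Zipf's law. This model has been used to explain memorization [3] and scaling laws [4]. A classical learner can only store the labels it has seen and guess the others.

A quantum learner receives superpositions of labelled examples [5], and can extract partial information about many labels at once. Angrisani, Coyle and Kashefi [1] asked how much this helps under Zipf's law. For constants $\beta<1/2$ and $\delta<1$, they showed that error $\epsilon<\beta/(n+1)$ and failure probability $\delta$ require $\Omega(N/n)$ quantum samples. For $\epsilon=\Theta(1/n)$ they showed that $O(n^2N)$ classical samples suffice.

In the distribution-free model, quantum and classical sample complexities agree up to constant factors [6], [7]. The hard instances used there already suggest the order $nN$ for $\epsilon=\Theta(1/n)$. However, those arguments lose constant factors, and under Zipf's law a constant factor in $\epsilon$ can change the sample size by a power of $N$. Larger quantum advantages are known for the uniform distribution with error very close to $1/2$ [8], and for learners who can run and invert the circuit that prepares the data [9].

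### Our contribution

First, we prove matching bounds on the error of an optimal learner, for every distribution (Lemmata I.1 and I.2).

Second, we determine the quantum and classical sample complexities $m_Q$ and $m_C$ under Zipf's law (Theorems I.3 and I.6). The table lists special cases, up to factors $1+o(1)$. The function $F_Q$ and the constant $\kappa$ are defined in Section A, and $\gamma_E$ is Euler's constant.

| Regime | $m_Q$ | $m_C/m_Q$ |
|---|---|---|
| $\epsilon=0$, fixed $\delta$ | $\frac12N\ln^2N$ | $2$ |
| $\epsilon\ln N\to a\in(0,\infty)$, fixed $\delta$ | $F_Q^{-1}(a)\,N\ln N$ | in $[2,\kappa]$ |
| fixed $\epsilon\in(0,\frac12)$, fixed $\delta$ | $\kappa^{-1}e^{-(1+2\epsilon)\gamma_E}N^{1-2\epsilon}\ln N$ | $\kappa\approx6.37$ |
| fixed $\epsilon\in(0,\frac12)$, $\delta\le e^{-N}$ | $\dfrac{\ln\delta}{2\ln(1-2\epsilon)}$ | $\dfrac{2\ln(1-2\epsilon)}{\ln(1-\epsilon)}>4$ |

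Throughout the range of [1], the lower bound rises from $\Omega(N/n)$ to $\Omega(nN)$. The factor $O(n^3)$ becomes a constant, uniformly in $\delta\le1/2$ and in $\epsilon$ bounded away from $1/2$ (Corollary I.7).

Finally, we give non-asymptotic bounds on the optimal expected error, for every distribution (Theorem I.8).

Our results concern sample size and not running time. In one crossover window of $\delta$ we determine the complexity only up to a constant factor. The Zipf formulas exclude errors very close to $1/2$, as specified in the theorems.

## I. Preliminaries

**Learning from quantum data.** We identify $\{0,1\}^n$ with $[N]=\{1,\dots,N\}$, and Boolean functions with subsets of $[N]$. The distribution $D$ is known to the learner. The error of a hypothesis $h$ on a target $c$ is $\ell(c,h)=D(c\oplus h)$. A classical sample is $(x,c(x))$ with $x\sim D$. A quantum sample is $\sum_x\sqrt{D(x)}|x,c(x)\rangle$. Renaming $\sum_x\sqrt{D(x)}|x,+\rangle$ as $|0\rangle$ and $|x,-\rangle$ as $|x\rangle$, it becomes

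$$|\psi_c\rangle=\tfrac1{\sqrt2}|0\rangle+\sum_{x\in[N]}(-1)^{c(x)}\sqrt{D(x)/2}\,|x\rangle,\qquad\langle\psi_c|\psi_{c'}\rangle=1-D(c\oplus c').$$

The index $\star\in\{C,Q\}$ denotes the type of sample. The sample complexity $m_\star$ is the least number of samples from which some learner achieves $\Pr[\ell(c,h)>\epsilon]\le\delta$ for every $c$. We write $f\sim g$ for $f/g\to1$.

**Binary discrimination.** By Helstrom's theorem [10], the least error in distinguishing two equally likely states is $\frac12-\frac14\|\rho_0-\rho_1\|_1$. For pure states with overlap $y\ge0$ it equals $\frac12(1-\sqrt{1-y^2})\ge y^2/4$, and one measurement has this error on both states. Define

$$\eta_C(u)=\tfrac12e^{-u},\qquad\eta_Q(u)=\tfrac12\big(1-\sqrt{1-e^{-2u}}\big),$$

$$R_\star(t;A)=\sum_{x\in A}D(x)\,\eta_\star(tD(x)),\qquad R_\star(t)=R_\star(t;[N]).$$

Let $T\ge2$ be the first return time to the origin of simple random walk on $\mathbb Z$. Its generating function is $1-\sqrt{1-s^2}$, so $\eta_Q(u)=\mathbb E\,\eta_C(Tu)$. For $u,s\ge0$, both functions satisfy

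$$\eta(u+s)\le e^{-s}\eta(u),\qquad\eta(u)\ge\tfrac12-\sqrt{u/2}.\tag{I.1}$$

Moreover $\frac14e^{-2u}\le\eta_Q(u)\le\frac12e^{-2u}$.

**Coherent states.** We write $|\alpha)=e^{-|\alpha|^2/2}\sum_k\alpha^k|k\rangle/\sqrt{k!}$ for a coherent state of one mode, and use the following standard facts.

- The overlaps satisfy $|(\alpha|\alpha')|^2=e^{-|\alpha-\alpha'|^2}$.
- Rotations and translations of $\alpha$ are implemented by unitaries, up to a global phase.
- Photon counting returns a Poisson variable of mean $|\alpha|^2$.
- Heterodyne measurement returns $\alpha+W$, where $\Pr[|W|^2>s]=e^{-s}$.

Identifying symmetric tensors with occupation numbers of $N+1$ modes gives

$$\bigoplus_{j\ge0}e^{ij\varphi}\sqrt{\frac{e^{-t}t^j}{j!}}\,|\psi_c\rangle^{\otimes j}=\Big|e^{i\varphi}\sqrt{t/2}\Big)\otimes\bigotimes_{x\in[N]}\Big|(-1)^{c(x)}e^{i\varphi}\sqrt{tD(x)/2}\Big).\tag{I.2}$$

This correspondence is familiar in quantum optics [11], and Naik [12] used it to prove lower bounds for property testing. Averaging over a uniform phase $\varphi$ gives exactly the mixed state of a $\mathrm{Poisson}(t)$ number of quantum samples (compare [13]).

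## Results

We begin with a lower bound on the error under an arbitrary distribution. It takes the place of the Holevo-type bound in [1]. The proof uses the standard method of tensoring dual solutions of semidefinite programs [14].

**Lemma I.1 (PAC Helstrom bound).** *Let $c$ be uniformly random and let $h$ be computed from $m$ samples of type $\star$. For all $A\subseteq[N]$, $t\ge m$ and $s\ge0$,*

$$\Pr\big[D(A\cap(c\oplus h))\le R_\star(t;A)-s\big]\le2e^{-(t-m)s}.$$

*Proof.* Replace the input by $\mathrm{Poisson}(m)$ classical samples, or by the state (I.2) with intensity $m$ and $\varphi=0$. Measure the number of samples. It is at least $m$ with probability at least $1/2$, because a Poisson variable of integer mean $m$ has median $m$ [15]. In that case we can run the given learner. It therefore suffices to prove the bound without the factor $2$ for every measurement $\{M_h\}$ on the new input.

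Apart from a factor independent of $c$, the new input is a product $\bigotimes_x\rho_{x,c(x)}$. The Helstrom error of the pair $\rho_{x,0},\rho_{x,1}$ is $\eta_x=\eta_\star(mD(x))$. Put $\lambda=t-m$. Let $w_x=e^{-\lambda D(x)}$ for $x\in A$ and $w_x=1$ otherwise, and define

$$X_{x,b}=\frac{\rho_{x,b}+w_x\rho_{x,1-b}}2,\qquad Y_x=\frac{1+w_x}4(\rho_{x,0}+\rho_{x,1})+\frac{1-w_x}4|\rho_{x,0}-\rho_{x,1}|.$$

Then $0\preceq X_{x,b}\preceq Y_x$ and $\operatorname{Tr}Y_x=1-\eta_x(1-w_x)$. Hence

$$\mathbb E\,e^{-\lambda D(A\cap(c\oplus h))}=\sum_h\operatorname{Tr}\Big(M_h\bigotimes_xX_{x,h(x)}\Big)\le\prod_x\operatorname{Tr}Y_x\le e^{-\lambda R_\star(t;A)}.$$

The last step uses $1-e^{-u}\ge ue^{-u}$ and (I.1). Markov's inequality completes the proof. ∎

The curve $R_\star$ can also be attained. Copies of $|\psi_c\rangle$ give the state (I.2) only with a random phase, so our learner first estimates that phase from the mode that carries no label.

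**Lemma I.2 (A matching learner).** *For every $\xi\in(0,1)$ there is $k_\xi>0$ with the following property. For all $N$, $D$ and $m$, some learner using $m$ samples of type $\star$ satisfies, for all $c$ and $s\ge0$,*

$$\Pr\big[\ell(c,h)>R_\star((1-\xi)m)+s\big]\le3e^{-k_\xi ms}.$$

*Proof.* We may assume $s\le1$. Put $\zeta=\xi/3$ and $t=(1-\zeta)m$. The learner uses a $\mathrm{Poisson}(t)$ number of samples. By the Chernoff bound, this exceeds $m$ with probability at most $e^{-\zeta^2m/2}$. We add this to the failure probability and analyse the untruncated learner.

The classical learner memorizes the labels it sees and guesses the others at random. Its errors are independent, with probabilities $\eta_C(tD(x))$.

The quantum learner holds (I.2) with an unknown $\varphi$. It heterodynes the first mode, obtains $\beta=e^{i\varphi}\sqrt{t/2}+W$, and rotates all other modes by $\bar\beta/|\beta|$. Mode $x$ then has amplitude $(-1)^{c(x)}\omega\sqrt{tD(x)/2}$, where $|\omega|=1$ and

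$$|\omega-1|=\big|e^{i\varphi}-\beta/|\beta|\big|\le2|W|/\sqrt{t/2}.$$

The learner measures each mode as in Lemma A.1. With $\Delta=\Delta(\zeta)$ from that lemma, $|\omega-1|\le\Delta$ except with probability $e^{-\Delta^2t/8}$. Conditioned on any such $\omega$, the errors are independent, with probabilities at most $\eta_Q((1-\zeta)tD(x))$.

In both cases we are left with independent errors of probability at most $\eta_\star((1-2\zeta)mD(x))$. Take $\lambda=\zeta m$. By $e^u-1\le ue^u$ and (I.1),

$$\ln\mathbb E\,e^{\lambda\ell(c,h)}\le\sum_x\eta_\star((1-2\zeta)mD(x))\big(e^{\lambda D(x)}-1\big)\le\lambda R_\star((1-\xi)m).$$

Markov's inequality bounds the remaining failure probability by $e^{-\zeta ms}$. ∎

### A. The sample complexity under Zipf's law

In Sections A and B we take $D(x)=1/(xH)$, where $H=\sum_{x\le N}1/x$. We let $n\to\infty$, and allow $\epsilon$ and $\delta\in(0,1)$ to depend on $n$. Every $\epsilon<1/(NH)$ means exact learning, so we assume $\epsilon\ge1/(2NH)$ without loss of generality. Define

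$$a=\epsilon H,\qquad L=\ln\frac1\delta,\qquad F_\star(v)=\int_v^\infty\eta_\star(u)\frac{du}u,\qquad t_\star=NH\,F_\star^{-1}(a).$$

The critical value of $L$ will be of order

$$\Lambda=\begin{cases}Na\ln(e/a),&a\le1,\\Ne^{2-2a},&a\ge1.\end{cases}$$

We also need the constant

$$\kappa=e^{\mathbb E\ln T}=2\exp\Big(\sum_{k\ge1}\binom{2k}k4^{-k}\ln(1+1/k)\Big)\approx6.37.$$

**Theorem I.3.** *Suppose $(\frac12-\epsilon)n\to\infty$. Then $\Lambda\to\infty$, and the following hold for $\star\in\{C,Q\}$.*

1. *If $\ln\frac1{\delta(1-\delta)}=o(\Lambda)$, in particular if $\delta$ is fixed, then $m_\star\sim t_\star$.*
2. *If $\delta\le1/2$ and $L=O(\Lambda)$, then $m_\star=\Theta(t_\star)$.*
3. *We always have $2\le t_C/t_Q\le\kappa$. Moreover,*

$$t_Q\sim\frac{t_C}2\sim\frac12NH\ln\frac1a\quad\text{if }a\to0,\qquad t_Q\sim\frac{t_C}\kappa\sim\frac{NHe^{-2a-\gamma_E}}\kappa\quad\text{if }a\to\infty.$$

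*Proof.* Claim 3 follows by inverting the estimates in Lemma A.2(i).

Drop the index $\star$ and let $v=F^{-1}(a)$. The same estimates give $v=\Theta(\ln(e/a))$ for $a\le1$ and $v=\Theta(e^{-2a})$ for $a\ge1$. Since $a\ge1/(2N)$ and $Ne^{-2a}=\Theta(e^{(1-2\epsilon)H})\to\infty$, we get

$$Nv\to\infty,\qquad v=o(N),\qquad\Lambda\to\infty,\qquad\min\{1,a\}/H=\Theta(\Lambda/t).$$

Fix $\theta>1$. Parts (ii) and (iii) of Lemma A.2 now give

$$R(t/\theta)\ge\epsilon+\Omega(\Lambda/t),\qquad R(\theta t)\le\epsilon-\Omega(\Lambda/t).$$

If $m\le t/\theta^2$, Lemma I.1 applied at $t/\theta$ shows that every learner succeeds on a random target with probability at most $2e^{-\Omega(\Lambda)}$. If $m\ge\theta^2t$, Lemma I.2 with $1-\xi=1/\theta$ gives failure probability at most $3e^{-\Omega(\Lambda m/t)}$.

Claim 1 follows because $\theta>1$ is arbitrary. Claim 2 follows by taking $m/t$ to be a large constant in the upper bound. ∎

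In the range of [1] we have $a<1/2$, so $t_Q\ge F_Q^{-1}(1/2)\,NH=\Omega(nN)$. The proof also gives a strong converse: with any fixed fraction fewer than $t_Q$ samples, the success probability is $e^{-\Omega(\Lambda)}$.

### B. Learning with very high confidence

When $L/\Lambda\to\infty$ we need a different measurement. A learner who narrows the target down to two candidates at distance about $2\epsilon$ can output a hypothesis halfway between them. Pure states with a diagonally dominant Gram matrix can be narrowed down to two candidates without error, as shown in [16], [17]. We combine that idea with a decomposition according to the points that classical samples would miss.

Call a set *$\gamma$-splittable* if it is a union of two sets of mass at most $\gamma$. Two functions have a common hypothesis of error at most $\gamma$ exactly when their difference is $\gamma$-splittable.

**Lemma I.4 (Midpoint decoding).** *Let $A\subseteq[N]$ be nonempty, $q\in[D(A),1]$ and $\gamma\ge0$. Consider pure states indexed by $c\in\{0,1\}^A$ with overlaps $g(c\oplus c')$, where $g(z)=(1-D(z)/q)^j$. Make $j$ independent draws, each equal to $x\in A$ with probability $D(x)/q$ and blank otherwise. Let $U\subseteq A$ be the set of points never drawn, and suppose that*

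$$\mu:=\Pr[U=\emptyset]>0,\qquad\mathbb E\big[2^{|U|}\mathbf 1_{D(U)>\gamma}\big]\le\mu/2.$$

*Then some measurement outputs $h\in\{0,1\}^A$ such that, for every $c$,*

$$\Pr[D(c\oplus h)>\gamma]\le\frac2\mu\sum_{z\subseteq A\text{ not }\gamma\text{-splittable}}g(z)^2.$$

*Proof.* Suppose the Gram matrix is written as $G=\sum_iv_iv_i^{\top}$ with real vectors $v_i$. Then an isometry maps the state indexed by $c$ to $\sum_iv_i(c)|i\rangle$, so some measurement returns $i$ with probability $v_i(c)^2$. We construct such a decomposition and attach a hypothesis to each term.

We have $G_{cc'}=\Pr[c\oplus c'\subseteq U]$. Thus $G=\mathbb E\sum_{\mathcal Q}\mathbf 1_{\mathcal Q}\mathbf 1_{\mathcal Q}^{\top}$, where $\mathcal Q$ ranges over the subcubes with free coordinates $U$. To each term with $U\ne\emptyset$ and $D(U)\le\gamma$, attach any element of $\mathcal Q$. These outcomes never fail.

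The other terms sum to the matrix with entries $\mu\mathbf 1_{c=c'}+b(c\oplus c')$, where

$$b(z)=\Pr[z\subseteq U,\ D(U)>\gamma]\le g(z),\qquad\sum_zb(z)\le\mu/2.$$

For each unordered pair $c\ne c'$ with splittable difference, subtract $b(c\oplus c')(e_c+e_{c'})(e_c+e_{c'})^{\top}$, and attach a hypothesis within $\gamma$ of both. These outcomes never fail either.

What remains is $\rho I+K$ with $\rho\ge\mu/2$. Here $K_{cc'}=b(c\oplus c')$ if $c\oplus c'$ is not splittable, and $K_{cc'}=0$ otherwise. Since $\|K\|\le\mu/2$, the positive semidefinite square root $M=(\rho I+K)^{1/2}$ exists. We have $M^2=\sum_h(Me_h)(Me_h)^{\top}$, and we attach the hypothesis $h$ to $Me_h$. The failure probability on $c$ is at most

$$\sum_{h\ne c}M_{hc}^2\le\|(M-\sqrt\rho I)e_c\|^2=\|(M+\sqrt\rho I)^{-1}Ke_c\|^2\le\frac{\|Ke_c\|^2}\rho.\qquad∎$$

We apply this measurement to a set of frequent points.

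**Lemma I.5 (Learning the frequent labels).** *Let $A$, $m$ and $\gamma\in(0,1)$ depend on $n$, and put $q=(1+D(A))/2$. Suppose that*

$$m\gamma\to\infty,\qquad m\min_{x\in A}D(x)\to\infty,\qquad\sum_{x\in A}e^{-\xi mD(x)}=o(m\gamma)\ \text{ for every fixed }\xi>0.$$

*For $i=1,2$, suppose that every subset of $A$ that is not a union of $i$ sets of mass at most $\gamma$ has mass at least $g_i$, where $0\le g_i=O(\gamma)$ and $\limsup g_i/q<1$. Then error at most $\gamma$ on $A$ is achievable with failure probability at most*

$$(1-g_1)^me^{o(m\gamma)}\qquad\text{and}\qquad(1-2g_2+g_2^2/q)^me^{o(m\gamma)}$$

*from $m$ classical and $m$ quantum samples, respectively.*

*Proof.* Fix $\xi\in(0,1/2)$. By assumption,

$$\sum_{z\subseteq A}2^{|z|}e^{-\xi mD(z)}=\prod_{x\in A}\big(1+2e^{-\xi mD(x)}\big)=e^{o(m\gamma)}.\tag{I.3}$$

Classical memorization fails only if it misses a set of mass at least $g_1$. By a union bound and (I.3), this has probability at most $(1-g_1)^{(1-\xi)m}e^{o(m\gamma)}$.

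The quantum learner tests whether each sample lies in the span of $|0\rangle$ and $\{|x\rangle:x\in A\}$. A number $J\sim\mathrm{Bin}(m,q)$ of samples pass. Given $J=j$, their joint states have the overlaps in Lemma I.4.

Suppose $j\ge2\xi m$. Then $\Pr[U=z]\le e^{-2\xi mD(z)}$, so (I.3) gives

$$\mathbb E\big[2^{|U|}\mathbf 1_{D(U)>\gamma}\big]\le e^{-\xi m\gamma+o(m\gamma)}.$$

Comparing with a $\mathrm{Poisson}(\xi m)$ number of draws gives

$$\mu\ge\prod_{x\in A}\big(1-e^{-\xi mD(x)}\big)-e^{-\xi m/3}=e^{-o(m\gamma)}.$$

So Lemma I.4 applies for large $n$. With $y=1-g_2/q$, it combines with (I.3) to bound the failure probability by $y^{2j-4\xi m}e^{o(m\gamma)}$, uniformly in $j$. This bound is trivially true for $j<2\xi m$ as well. We average it using

$$\mathbb E\,y^{2J}=(1-q+qy^2)^m=(1-2g_2+g_2^2/q)^m.$$

In both cases the loss due to $\xi$ is $e^{O(\xi m\gamma)}$, and $\xi$ is arbitrarily small. ∎

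**Theorem I.6.** *Suppose $\limsup\epsilon<1/2$ and $L/\Lambda\to\infty$.*

1. *Let $a=O(1)$. For $i=1,2$, let $\epsilon_i$ be the least mass of a set that is not a union of $i$ sets of mass at most $\epsilon$. Then $\epsilon<\epsilon_1\le\epsilon_2\le6\epsilon$, and*

$$m_C\sim\frac L{\epsilon_1},\qquad m_Q\sim\frac L{2\epsilon_2}.$$

2. *Let $a\to\infty$. Put $\tau=D(\{x:x>L\})$, $\gamma=\epsilon-\tau/2$ and $q=1-\tau/2$. Then*

$$m_C\sim\frac L{-\ln(1-\gamma)},\qquad m_Q\sim\frac L{-\ln(1-4\gamma+4\gamma^2/q)}.$$

*Proof.* In each case let $m$ be $\theta$ times the claimed value, rounded, for a fixed $\theta>0$. We show that, for large $n$, $m$ samples suffice if $\theta>1$ and do not suffice if $\theta<1$.

For the classical lower bounds we use one observation. On a uniformly random target, a classical learner errs on every point of a given set $z$ with probability at least

$$2^{-|z|}(1-D(z))^m,\tag{I.4}$$

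because unseen labels remain uniform.

*Claim 1.* Collect the points $N,N-1,\dots$ until their mass exceeds $2\epsilon$. The first has mass at most $2\epsilon$, and each later one has at most twice the mass of its predecessor. The total is therefore at most $6\epsilon$, so $\epsilon_2\le6\epsilon$. The other inequalities are immediate.

We have $\epsilon\to0$, $m\epsilon=\Theta(L)$ and $\Lambda=\Theta(Na\ln(e+1/a))$. Hence $mD(N)=\Theta(L/(Na))$ grows faster than $\ln(e+1/a)$. For fixed $\xi$ and large $n$ this gives $\sum_xe^{-\xi mD(x)}\le Na=o(L)$. Lemma I.5, with $A=[N]$, tolerance $\epsilon$ and $g_i=\epsilon_i$, proves both upper bounds.

For the classical lower bound, apply (I.4) to a set of mass $\epsilon_1$. It has at most $6Na=o(L)$ points. For the quantum lower bound, take two targets that differ on a set of mass $\epsilon_2$ that is not $\epsilon$-splittable. A successful learner distinguishes them, so $\delta\ge\frac14(1-\epsilon_2)^{2m}$.

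*Claim 2: parameters.* Harmonic sums give

$$\gamma H=\min\{a,\ 1+\tfrac12\ln(L/\Lambda)\}+o(1).$$

Thus $\gamma H\to\infty$ and $e^{\gamma H}=O(\sqrt L)$. Also $1-2\gamma/q\ge1-2\epsilon$ is bounded away from zero. Both denominators in the claim are therefore $\Theta(\gamma)$, and they change by a factor $1+o(1)$ when $\gamma$ and $q$ change by $o(\gamma)$. In particular $m=\Theta(L/\gamma)=o(LH)$.

Let $B=\{x\in[N]:x>L\}$, and note that

$$\sum_{x\in B}D(x)^2\le\frac1{\lfloor L\rfloor H^2}.\tag{I.5}$$

*Claim 2: upper bounds.* Let $A=\{x\in[N]:x\le L/(\gamma H)^2\}$, and guess the labels outside $A$ at random. The points outside $A\cup B$ have mass $O(\ln(\gamma H))/H=o(\gamma)$. By Hoeffding's inequality and (I.5), the error on $B$ exceeds $\tau/2+1/H$ with probability at most $e^{-2\lfloor L\rfloor}\le\delta/2$.

It remains to achieve error $\gamma'=(1-o(1))\gamma$ on $A$. Every point has mass at most $1/H$, so greedy packing shows that every set of mass at most $2\gamma'-1/H$ is $\gamma'$-splittable. Also $|A|=o(m\gamma)$ and $m\min_AD=\Omega(\gamma H)$. Lemma I.5 applies with $g_1=\gamma'$ and $g_2=2\gamma'-1/H$. It gives failure probability $e^{-(\theta-o(1))L}$, which is at most $\delta/2$ if $\theta>1$.

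*Claim 2: lower bounds.* Run an $(\epsilon,\delta)$-learner on a uniformly random target. By (I.1),

$$R_\star(LH;B)\ge\frac\tau2-\frac{\sqrt{L/2}}H\sum_{x>L}x^{-3/2}\ge\frac\tau2-\frac2H.$$

Apply Lemma I.1 with $t=LH$ and $s=2/H$. The error on $B$ is at most $\tau/2-4/H$ with probability at most $2e^{-(2-o(1))L}\le\delta$. Consequently

$$\Pr[\text{the error outside }B\text{ exceeds }\gamma'']\le2\delta,\qquad\gamma'':=\gamma+4/H.\tag{I.6}$$

The complement of $B$ has mass $1-\tau>2\gamma''$ for large $n$. The initial segments chosen below therefore avoid $B$.

In the classical case, let $z$ be the shortest initial segment of $[N]$ with $D(z)>\gamma''$. Then $D(z)\sim\gamma$ and $|z|=O(e^{\gamma H})=o(L)$. By (I.4) and (I.6), $2\delta\ge e^{-(\theta+o(1))L}$, which forces $\theta\ge1$.

In the quantum case, let $z$ be the shortest initial segment with $D(z)>2\gamma''$, so that $D(z)\sim2\gamma$. Reveal the labels outside $B$ up to a simultaneous flip on $z$. By (I.6), the learner can decide between the two candidates with average error at most $2\delta$. We now bound this error from below.

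Expand $|\psi_c\rangle^{\otimes m}$ in the basis of words $w\in\{0,\dots,N\}^m$. The squared amplitudes define a random word with independent letters. Let $J$ count its letters outside $B$, and let $S$ be the set of points of $B$ that occur an odd number of times.

The labels on $B$ contribute only the sign $(-1)^{\sum_{x\in S}c(x)}$. Averaging over them is thus the same as measuring $S$, whose law is the same for both candidates. Put $y=1-D(z)/q\in(0,1)$. Given $S$, the two candidate states are pure, with overlap

$$\mathbb E\big[(-1)^{\#\{i:\,w_i\in z\}}\,\big|\,S\big]=\mathbb E[y^J\mid S]\ge y^{m-|S|}.$$

Let $P$ count the pairs $i<i'$ with $w_i=w_{i'}\in B$. Then $m-|S|\le J+2P$, so Helstrom's theorem gives $2\delta\ge\frac14\mathbb E\,y^{2J+4P}$.

Reweight the law of $w$ by $y^{2J}/Z^m$, where

$$Z=1-q+qy^2=1-2D(z)+D(z)^2/q=\Omega(1).$$

Write $\tilde{\mathbb E}$ for the new expectation. The letters remain independent, and each equals $x\in B$ with probability $D(x)/(2Z)$. By (I.5), $\tilde{\mathbb E}P=O(m^2/(LH^2))=o(m)$. Since $\ln(1/y)=O(\gamma)$, Jensen's inequality yields

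$$8\delta\ge Z^m\,\tilde{\mathbb E}\,y^{4P}\ge Z^me^{-o(m\gamma)}=e^{-(\theta+o(1))L}.$$

Again $\theta\ge1$. ∎

**Corollary I.7.** *For every $\epsilon_0<1/2$ there is a constant $C$ such that, under Zipf's law, $m_Q\le m_C\le Cm_Q$ for all large $n$, all $\epsilon\le\epsilon_0$ and all $\delta\in(0,1/2]$.*

*Proof.* Measuring a quantum sample gives a classical one, so $m_Q\le m_C$. Suppose $m_C/m_Q\to\infty$ along a sequence with $n\to\infty$. Pass to a subsequence on which each of $L/\Lambda$ and $a$ is either bounded or tends to infinity. Theorem I.3 or Theorem I.6 bounds the ratio on it, a contradiction. ∎

### C. The expected error under an arbitrary distribution

For the expected error, the slack $\xi m$ in Lemma I.2 can be reduced to a single sample. We use the pretty good measurement. Its Fourier description appears in [6], and a Fourier computation of its expected Hamming error appears in [18]. The new step is the estimate of the resulting sum.

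**Theorem I.8.** *Let $\mathcal E_m$ be the least worst-case expected error achievable from $m\ge1$ quantum samples. For every $D$,*

$$\frac12\sum_xD(x)\Big(1-\sqrt{1-(1-D(x))^{2m}}\Big)\le\mathcal E_m\le R_Q(m-1).$$

*In particular, if $R_Q(t)=\epsilon<1/2$, the number of samples needed for expected error $\epsilon$ lies between $(1-\max_xD(x))\,t$ and $\lceil t\rceil+1$.*

*Proof.* For the lower bound, take a uniformly random target, reveal all labels except $c(x)$, and apply Helstrom's theorem.

For the upper bound, consider the random word $w$ from the proof of Theorem I.6. Let $S$ now be the set of all points of $[N]$ that occur an odd number of times, and let $\pi$ be its law. Up to an isometry independent of $c$, the input is the $N$-qubit state

$$\sum_S(-1)^{\sum_{x\in S}c(x)}\sqrt{\pi(S)}\,|S\rangle.$$

Measure every qubit in the Hadamard basis. The label of $x$ is wrong with probability $(1-\sigma)/2$, where $\sigma=\sum_S\sqrt{\pi(S)\pi(S\oplus\{x\})}$.

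Let $p=D(x)>0$ and $y=(1-p)/(1+p)\le e^{-2p}$. Condition on the positions and values of all letters other than $0$ and $x$. There remain $J\sim\mathrm{Bin}(m,1/(1+y))$ letters, and the parity of the number of $x$'s among them has bias $y^J$. Since $\sigma$ is concave in $\pi$, we get $\sigma\ge\mathbb E\sqrt V$ with $V=1-y^{2J}$.

The binomial theorem gives $\mathbb E\,y^{2J}=y^m$ and $\mathbb E\,y^{4J}=y^m(1-y+y^2)^m$. Also

$$(1-y+y^2)^m-y^m\le(1-y)^2\sum_{i=0}^{m-1}y^i=(1-y)(1-y^m).$$

Thus $\mathbb EV=1-y^m$ and $\mathbb EV^2\le(1-y^m)(1-y^{m+1})$. By Hölder's inequality,

$$\sigma^2\ge\frac{(\mathbb EV)^3}{\mathbb EV^2}\ge\frac{(1-y^m)^2}{1-y^{m+1}}\ge1-y^{m-1}\ge1-e^{-2(m-1)p}.$$

The label of $x$ is therefore wrong with probability at most $\eta_Q((m-1)p)$, which proves the upper bound. The last claim uses $1-p\ge e^{-p/(1-p)}$. ∎

## References

[1] A. Angrisani, B. Coyle and E. Kashefi, "Information-theoretic limits of quantum learning via data compression," arXiv:2112.06841.

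[2] L. G. Valiant, "A theory of the learnable," *Commun. ACM*, vol. 27, 1984.

[3] V. Feldman, "Does learning require memorization? A short tale about a long tail," *STOC*, 2020.

[4] M. Hutter, "Learning curve theory," arXiv:2102.04074.

[5] N. H. Bshouty and J. C. Jackson, "Learning DNF over the uniform distribution using a quantum example oracle," *COLT*, 1995.

[6] S. Arunachalam and R. de Wolf, "Optimal quantum sample complexity of learning algorithms," *J. Mach. Learn. Res.*, vol. 19, 2018.

[7] S. Bab Hadiashar, A. Nayak and P. Sinha, "Optimal lower bounds for quantum learning via information theory," arXiv:2301.02227.

[8] I. C. Oliveira, "Unconditional quantum PAC learning advantage in the large error regime," arXiv:2610.23268.

[9] W. Salmon, S. Strelchuk and T. Gur, "Provable advantage in quantum PAC learning," arXiv:2309.10887.

[10] C. W. Helstrom, *Quantum Detection and Estimation Theory*. Academic Press, 1976.

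[11] J. M. Arrazola and N. Lütkenhaus, "Quantum communication with coherent states and linear optics," *Phys. Rev. A*, vol. 90, 042335, 2014.

[12] P. Naik, "Quantum copy complexity of testing monotonicity and other properties," arXiv:2611.33340.

[13] K. Mølmer, "Optical coherence: A convenient fiction," *Phys. Rev. A*, vol. 55, 3195, 1997.

[14] R. Mittal and M. Szegedy, "Product rules in semidefinite programming," *FCT*, 2007.

[15] K. P. Choi, "On the medians of gamma distributions and an equation of Ramanujan," *Proc. Amer. Math. Soc.*, vol. 121, 1994.

[16] M. Dalai, F. Girardi and L. Lami, "Zero-error list decoding for classical-quantum channels," arXiv:2601.09786.

[17] N. Johnston, B. Lovitz, V. Russo and J. Sikora, "Sharp bounds for perfect quantum state classification beyond antidistinguishability," arXiv:2609.17411.

[18] A. Ambainis and A. Montanaro, "Quantum algorithms for search with wildcards and combinatorial group testing," arXiv:1210.1148.

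[19] R. S. Kennedy, "A near-optimum receiver for the binary coherent state quantum channel," *MIT RLE Quarterly Progress Report*, no. 108, 1973.

## Appendix

Two technical lemmata remain. The first shows that a small phase error costs only a small fraction of the signal, whatever its strength. For strong signals we use a threshold version of Kennedy's receiver [19].

**Lemma A.1 (A phase-tolerant receiver).** *For every $\zeta\in(0,1)$ there is $\Delta>0$ with the following property. For each $u>0$, one measurement recovers the bit $b$ from $|(-1)^b\omega\sqrt{u/2})$ with error at most $\eta_Q((1-\zeta)u)$, for both values of $b$ and all unit complex numbers $\omega$ with $|\omega-1|\le\Delta$.*

*Proof.* Let $u_0=(\ln4)/\zeta$. For $u\ge u_0$, translate the amplitude by $-\sqrt{u/2}$ and count photons. The count $Y$ is Poisson. Its mean is at most $\Delta^2u/2$ if $b=0$, and at least $(2-\Delta^2/2)u$ if $b=1$.

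For a parameter $r>0$, output $1$ exactly when $Y\ge2u/r^2$. Markov's inequality for $e^{r^2Y}$ and $e^{-rY}$ bounds the two error probabilities by

$$\exp\big(-2u+e^{r^2}\Delta^2u/2\big)\qquad\text{and}\qquad\exp\big(2u/r-(1-e^{-r})(2-\Delta^2/2)u\big).$$

Choose $r$ large and then $\Delta$ small, depending only on $\zeta$. Both bounds are then at most

$$e^{-(2-\zeta)u}\le\tfrac14e^{-2(1-\zeta)u}\le\eta_Q((1-\zeta)u).$$

For $u\le u_0$, use the Helstrom measurement designed for $\omega=1$. The actual state is within trace distance $\Delta\sqrt{u/2}$ of the ideal one, so the error is at most $\eta_Q(u)+\Delta\sqrt{u/2}$. The function $(\eta_Q((1-\zeta)u)-\eta_Q(u))/\sqrt u$ is continuous and positive on $(0,u_0]$, and has a positive limit at $0$. It is therefore bounded below by a positive constant, and a small enough $\Delta$ works. ∎

**Lemma A.2 (The Zipf learning curve).** *Let $D$ be Zipf's distribution. Let $F$ be $F_C$ or $F_Q$, let $R$ be the corresponding curve, and put $\bar F=\min\{1,F\}$.*

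(i) *We have $F_C(\kappa v)\le F_Q(v)\le F_C(2v)$. As $v\to\infty$, $\ln F_C(v)\sim-v$ and $\ln F_Q(v)\sim-2v$. As $v\to0$,*

$$2F_C(v)=-\ln v-\gamma_E+o(1),\qquad2F_Q(v)=-\ln(\kappa v)-\gamma_E+o(1).$$

(ii) *For fixed $\theta>1$, $F(v)-F(\theta v)=\Omega(\bar F(v))$ uniformly in $v>0$.*

(iii) *If $Nv\to\infty$ and $v=o(N)$, then $H\,R(NHv)=F(v)+o(\bar F(v))$.*

*Proof.* (i) We have $F_Q(v)=\mathbb E\,F_C(Tv)$. The first claim follows from $T\ge2$ and from Jensen's inequality for the convex function $s\mapsto F_C(e^s)$.

The function $2F_C$ is the exponential integral, whose expansion at $0$ is standard. Moreover,

$$2F_C(v)-2F_Q(v)=\mathbb E\int_v^{Tv}e^{-u}\frac{du}u\longrightarrow\mathbb E\ln T\qquad(v\to0)$$

by dominated convergence. The limit is finite because $\Pr[T>2k]=\binom{2k}k4^{-k}=O(k^{-1/2})$.

For $v\ge1$, (I.1) and the inequality $\eta(v+1)\ge\eta(v)/(2e^2)$ give

$$\frac{\eta(v)}{4e^2v}\le F(v)\le\eta(v).\tag{A.1}$$

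This proves the claims at infinity.

(ii) For $v\le1$, the difference is at least $\eta(\theta)\ln\theta$. For $v\ge1$, (I.1) gives $F(\theta v)=\int_v^\infty\eta(\theta u)\,du/u\le e^{-(\theta-1)}F(v)$.

(iii) Set $T=1$ in the classical case, and let $f(x)=e^{-TNv/x}/(2x)$. Then

$$H\,R(NHv)=\mathbb E\sum_{x=1}^Nf(x),\qquad F(v)=\mathbb E\int_0^Nf(x)\,dx.$$

Since $f$ is unimodal, the sum and the integral differ by at most $2\max_{(0,N]}f\le1/(Nv)$. For $v\le1$ this is $o(1)$, while $\bar F(v)=\Omega(1)$.

For $v\ge1$, $f$ increases on $(0,N]$, so the expected difference is at most $2\eta(v)/N$. By (A.1), this is $O(vF(v)/N)=o(\bar F(v))$. ∎
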